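# Enumeration of Minimal Hitting Sets with Delay $(1+\varepsilon)^w\cdot\mathrm{poly}$ on Tree Decompositions of Width $w$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key discovery, dependency mining and the listing of database repairs all come down to enumerating the minimal hitting sets of a hypergraph. For incidence treewidth $w$, Kenig and Mizrahi enumerate these sets after preprocessing time $5^{2w}$, and minimal dominating sets of graphs of treewidth $w$ after time $8^{2w}$, up to polynomial factors. They asked whether the base can be lowered. We show that, if the cost is charged to the delay, any base greater than 1 suffices. For every fixed $\varepsilon>0$, given a tree decomposition of width $w$, both problems have deterministic algorithms with no preprocessing and with delay $(1+\varepsilon)^w$ times a polynomial whose degree depends on $\varepsilon$. Memory remains exponential in $w$. For hitting sets, under the Exponential Time Hypothesis, the degree must grow as $\varepsilon$ tends to 0.

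## 1 Introduction

A *hypergraph* $\mathcal H$ consists of finitely many vertices and a family of vertex sets, its *hyperedges*. A set of vertices that meets all hyperedges is a *hitting set*, or *transversal*. We write $\mathrm{Tr}(\mathcal H)$ for the family of inclusion-minimal transversals, and Trans-Enum for the problem of listing it.

In data management, Trans-Enum underlies the discovery of keys and functional dependencies [11, 21]. The repairs of a database under denial constraints are the complements of the minimal transversals of its conflict hypergraph [6]. Two close relatives are Cover-Enum, which asks for the minimal sets of hyperedges covering all vertices, and Dom-Enum, which asks for the minimal dominating sets of a graph.

Since the output can be exponentially long, algorithms are compared by their *delay*. Here this means the longest wait before the first output, between two outputs, or after the last one. Fredman and Khachiyan [13] solve Trans-Enum in time quasi-polynomial in the input and output. Kobayashi, Kurita and Wasa [18] recently ruled out output-polynomial time under the Exponential Time Hypothesis (ETH). Under its strong form (SETH), Mary [22] ruled out polynomial delay even for hyperedges of size at most four. Structural parameters are therefore needed, and the question is what they cost.

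We consider the treewidth $w$ of the incidence graph. Eiter, Gottlob and Makino [12] obtained delay $n^{O(w)}$ on $n$ vertices. Bartier, Defrain and Mc Inerney [3] obtained fixed-parameter delay when the hyperedge size is an additional parameter. Both results hold more generally for degeneracy. Kenig and Mizrahi [17] achieved fixed-parameter-linear delay after a preprocessing phase with exponential factor $5^{2w}$ for Trans-Enum and $8^{2w}$ for Dom-Enum. They left open whether the base 8 can be reduced. We show that, when the whole cost is measured as delay, there is no smallest base above 1.

**Overview of approach, and new techniques.** We walk from solution to solution. Every minimal transversal $T$ except the first has a lexicographically smaller *parent*. On a prefix of the vertex order, the parent is $T$ with some elements erased. The rest of $T$ follows greedily from that prefix and a short description. Moreover, for any choice of weights on the prefixes, the erased elements can be made to carry a small share of the weight.

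The main difficulty is to restore the erased elements. There can be $\Omega(w)$ of them, anywhere in the hypergraph, so guessing them costs $n^{\Omega(w)}$. We prove that for each solution, a constant number of bags cut the hypergraph into regions with one of two outcomes.

- Every region has few local solutions. We then use the lists of local solutions as an erasure code, and choose the weights so that light erasures are cheap to correct.
- Many regions have many local solutions. These combine into so many minimal transversals that printing them hides the entire preprocessing phase of [17].

In the following statements, $s$ is the size of the input, including the decomposition.

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $f(\varepsilon)$ and a deterministic algorithm with the following property. Given a hypergraph $\mathcal H$ and a tree decomposition of its incidence graph of width $w$, it enumerates $\mathrm{Tr}(\mathcal H)$ without repetition, with delay $O\big((1+\varepsilon)^w s^{f(\varepsilon)}\big)$ and in space $2^{O(w)}s^{f(\varepsilon)}$.*

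**Corollary 2.** *Bounds of the same form hold for Cover-Enum, given a width-$w$ tree decomposition of the incidence graph, and for Dom-Enum, given a width-$w$ tree decomposition of the graph.*

The dependence of the degree on $\varepsilon$ in Theorem 1 cannot be removed.

**Theorem 3.** *Assume ETH. There is no constant $c$ such that Trans-Enum has delay $O((1+\varepsilon)^ws^c)$ for every $\varepsilon>0$, even when a path decomposition of width $w$ is given. In particular, delay $2^{o(w)}s^{O(1)}$ is impossible.*

When $w$ is much larger than $\log^4 s$, a simpler version of the walk saves more.

**Theorem 4.** *Given a tree decomposition of the incidence graph of width $w\ge1$, Trans-Enum can be solved deterministically with delay $2^{O(\sqrt w\log^2 s)}$.*

Our $f(\varepsilon)$ is large, and we do not retain the linear delay of [17]. The gain is in the dependence on $w$.

**Relation to dynamic programming and to earlier techniques.** The enumeration versions of Courcelle's theorem [1, 2, 7], like the algorithm of [17], first fill tables indexed by the states of a bag. See also [9] on turning dynamic programs into enumeration algorithms. For optimization, the size of such tables is a real barrier. Under SETH, a minimum dominating set cannot be found in time $(3-\varepsilon)^ws^{O(1)}$ [20], nor a largest minimal one in time $(6-\varepsilon)^ws^{O(1)}$ [10]. These bounds apply to enumeration by increasing and by decreasing size, respectively. Corollary 2 shows that no bound of this form holds when the order is free.

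Several ingredients are classical. Lexicographic traversal of solutions goes back to [16, 19], and the last step of Lemma 13 is the ordered generation of [12]. Lemma 10 uses $\varepsilon$-net sampling [14], and Lemma 17 uses the conditional counts of enumerative coding [8]. Holding back outputs to smooth the delay is standard [4, 5]. Theorem 3 adapts the reduction of [18]; see also [22].

**Organization.** Section 2 fixes notation, and Section 3 derives Corollary 2. Section 4 describes the walk, and Section 5 the tools for restoring erased elements. Section 6 proves Theorem 1, and Section 7 concludes. The Appendix contains the deferred proofs, including those of Theorems 3 and 4.

## 2 Preliminaries and Notation

Hyperedges are nonempty and may be repeated. A hyperedge $e$ is *private* for $x\in T$ if $e\cap T=\{x\}$. A transversal is minimal exactly when each of its elements has a private hyperedge. A hypergraph without hyperedges has the single minimal transversal $\emptyset$.

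The *incidence graph* of $\mathcal H$ joins each vertex to the hyperedges containing it. A *tree decomposition* (TD) of a graph is a tree $\mathcal T$ with a *bag* $\chi(t)$ at each node $t$. Adjacent elements must share a bag, and the nodes at which an element occurs must form a nonempty subtree. The *width* is the largest bag size minus one.

We fix the input TD of the incidence graph and put $k=w+1$. Its bags contain both vertices and hyperedges. By duplicating nodes, we assume that $\mathcal T$ is rooted and that every node has at most two children. The numbers of vertices, hyperedges and nodes are at most $s$, and $s\ge2$.

A *subhypergraph* is obtained by deleting hyperedges, and by deleting vertices from the vertex set and from the hyperedges, leaving no hyperedge empty. It inherits the TD. The symbols $k$ and $s$ always refer to the input.

Let $R$ and $X$ be disjoint vertex sets of a hypergraph $\mathcal G$ whose union is a transversal. The *restriction* $\mathcal G[R;X]$ is the subhypergraph on $X$ with a hyperedge $e\cap X$ for every $e$ disjoint from $R$.

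**Lemma 5.**

1. *If $S\in\mathrm{Tr}(\mathcal G[R;X])$, then $R\cup S$ is a transversal of $\mathcal G$, and every minimal transversal $T\subseteq R\cup S$ satisfies $T\cap X=S$.*
2. *If $R\subseteq T\in\mathrm{Tr}(\mathcal G)$, then $T\setminus R\in\mathrm{Tr}(\mathcal G[R;V(\mathcal G)\setminus R])$.*

By item 1, distinct solutions of a restriction can be *lifted* in polynomial time to distinct solutions of $\mathcal G$.

We use the result of Kenig and Mizrahi in the following weak form.

**Theorem 6** ([17, Corollary 2]). *There is an absolute integer constant $a\ge2$ such that, given a TD of the incidence graph with bags of size at most $k$, Trans-Enum can be solved with polynomial delay after preprocessing. The preprocessing time and the total space are $2^{ak}s^{O(1)}$.*

Logarithms are binary. The notation $O^*$ hides polynomials in $s$ whose degree may depend on the constants that have been fixed.

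Let $\binom{x}{\le y}$ be the number of subsets of size at most $y$ of a set of size $\lfloor x\rfloor$. The binomial theorem gives
$$\binom{x}{\le y}\le(1+\xi)^x\,\xi^{-y}\qquad(0<\xi\le1).\tag{1}$$
Choose first $\xi$ and then $\theta$ small. It follows that for all constants $c,\delta>0$, every sufficiently small constant $\theta>0$ satisfies
$$\binom{ck}{\le\theta k+h}\le2^{\delta k+O(h)}\qquad\text{for all }k\ge1,\ h\ge0.\tag{2}$$

## 3 From Dom-Enum and Cover-Enum to Trans-Enum

The minimal dominating sets of a graph are the minimal transversals of its closed neighborhoods $N[v]$. Given a TD of the graph of width $w$, add the hyperedge $N[v]$ to every bag containing $v$. If $u\in N[v]$, then $u$ and $v$ share a bag, and hence so do $u$ and $N[v]$. The result is a TD of the incidence graph of width at most $2w+1$. We apply Theorem 1 with an $\varepsilon'$ satisfying $(1+\varepsilon')^2\le1+\varepsilon$.

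For Cover-Enum, there is no solution if some vertex lies in no hyperedge. Otherwise, exchange the roles of vertices and hyperedges. This turns minimal edge covers into minimal transversals and leaves the incidence graph unchanged. Corollary 2 follows.

## 4 Overview of Algorithm

In this section, $\mathcal G$ is any subhypergraph of the input, with vertex set $V$.

### 4.1 Ordering Vertices and Solutions

For a vertex or hyperedge $x$, let $B(x)$ be the highest node whose bag contains $x$. As in [17], number the vertices $v_1<\dots<v_n$ so that the nodes $B(v_i)$ follow a preorder traversal of $\mathcal T$. Put $V_i=\{v_1,\dots,v_i\}$.

**Lemma 7.** *If a hyperedge $e$ contains vertices $u\le v$, then $\chi(B(v))$ contains $u$ or $e$.*

Write $X\prec X'$ if the first vertex on which the two sets differ belongs to $X'$. For a transversal $U$, let $\mathrm{lex}(U)$ be the $\prec$-least transversal contained in $U$. It is minimal. It is computed by scanning $U$ in order and deleting each vertex whose removal leaves a transversal. Hence every $x\in T=\mathrm{lex}(U)$ has a hyperedge $e_x$, the one that prevented its deletion, such that
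$$e_x\cap T=\{x\},\quad\text{and } e_x\text{ contains no vertex of }U\text{ after }x.\tag{3}$$

Let $0\le i\le n$ and $Z\subseteq V\setminus V_i$, and suppose that $V\setminus Z$ is a transversal. Define
$$R_{i,Z}=V\setminus(V_i\cup Z),\qquad \mathcal G_{i,Z}=\mathcal G[R_{i,Z};V_i].$$
We call $\mathcal G_{i,Z}$ a *prefix instance*. It describes the choices on $V_i$ when the vertices of $Z$ are forbidden and all other later vertices are taken.

### 4.2 The Search Procedure

The walk needs a small supply of forbidden sets, and a way to restore erased elements.

**Definition 8** (Guard family). For nonnegative weights $\pi$ on the hyperedges, let $\pi(v)$ be the total weight of the hyperedges containing $v$. A family $\mathcal Z$ of vertex sets is a *$\rho$-guard family* if, for every $\pi$ of total weight at most $\rho$, some $Z\in\mathcal Z$ satisfies
$$\{v:\pi(v)>1\}\subseteq Z\subseteq\{v:\pi(v)>0\}.$$

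**Definition 9** (Decoder). For $S\in\mathrm{Tr}(\mathcal G_{i,Z})$, an *erasure* is a set $Y\subseteq S$ with $|Y|\le k$ such that $S\setminus Y$ meets every hyperedge of $\mathcal G$ contained in $V_i$.

A *$\rho$-decoder* receives a prefix instance $\mathcal F$ and a set of its vertices. It either returns a list of sets or *overflows*. For every $\mathcal F$ and every $S\in\mathrm{Tr}(\mathcal F)$, there must be nonnegative weights $\omega$ on $S$, of total at most $\rho$, with the following property. For every erasure $Y$ with $\omega(Y)\le1$, the call on $(\mathcal F,S\setminus Y)$ overflows or returns a list containing $S$.

The weights are used only in the analysis. Our decoders overflow only when they have found a way to produce many solutions.

**Lemma 10.** *For all constants $\rho\ge1$ and $\delta>0$, a $\rho$-guard family of $\mathcal G$ can be listed in time $O^*(2^{\delta k})$.*

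The following procedure stores the sets it records in a trie.

> **Algorithm** Search$(\mathcal G,\mathcal Z,\text{decoder})$
>
> 1. Record $\mathrm{lex}(V)$ and put it in a queue.
> 2. While the queue is nonempty, remove a set $T'$ and perform one *round*, consisting of steps 3–5.
> 3. Range over $0\le i<n$ and $Z^*\in\mathcal Z$, and over both $Z=Z^*\setminus V_{i+1}$ and $Z=(Z^*\setminus V_{i+1})\cup\{v_{i+1}\}$.
> 4. If $V\setminus Z$ is a transversal, call the decoder on $(\mathcal G_{i,Z},T'\cap V_i)$. Stop if it overflows.
> 5. For each returned $S\in\mathrm{Tr}(\mathcal G_{i,Z})$, compute $\mathrm{lex}(R_{i,Z}\cup S)$. If this set is new, record it and add it to the queue.

**Example 11.** For the hyperedges $\{v_1,v_2\}$ and $\{v_2,v_3\}$, the search starts at $T'=\{v_2\}$. Take $i=1$ and $Z=\{v_2\}$. The prefix instance has the single hyperedge $\{v_1\}$. If the decoder restores $v_1$ from $T'\cap V_1=\emptyset$, then step 5 finds the other solution $\{v_1,v_3\}$.

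**Theorem 12.** *Run Search with a $\rho$-guard family $\mathcal Z$ and a $\rho$-decoder of running time $\tau$. It records only minimal transversals, and each round takes time $|\mathcal Z|\,\tau\,s^{O(1)}$. If no call overflows, it records all of $\mathrm{Tr}(\mathcal G)$.*

*Proof.* Only the last claim needs an argument. We use induction on $\prec$. Let $T\neq\mathrm{lex}(V)$ be a minimal transversal.

Put $U_n=T$. For $j=n,\dots,1$, put $U_{j-1}=U_j\cup\{v_j\}$ if $\mathrm{lex}(U_j\cup\{v_j\})=T$, and $U_{j-1}=U_j$ otherwise. For all $j$ we then have $\mathrm{lex}(U_j)=T$ and $U_j=T\cup(U_0\setminus V_j)$. Define
$$S_j=T\cap V_j,\qquad Z_j=V\setminus(V_j\cup U_j),$$
so that $U_j=R_{j,Z_j}\cup S_j$.

Choose hyperedges $e_x$ as in (3) for $U=U_0$. Then
$$e_x\cap U_j=\{x\}\qquad\text{for all }x\in S_j.\tag{4}$$
Thus $S_j\in\mathrm{Tr}(\mathcal G_{j,Z_j})$. Let $\omega_j$ be its weights from Definition 9.

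Call $z\in Z_j$ *light at $j$* if $\omega_j(\{x\in S_j:z\in e_x\})\le1$. Since $T\ne\mathrm{lex}(V)$, the set $Z_0$ is nonempty, and all its elements are light at 0. Also $Z_n=\emptyset$. Let $i<n$ be the largest index at which some vertex $z$ is light.

*Step 3 considers $(i,Z_i)$.* For $x\in S_{i+1}$, give $e_x$ the weight $\omega_{i+1}(x)$, and give all other hyperedges weight zero. No vertex is light at $i+1$. So Definition 8 and (4) provide $Z^*\in\mathcal Z$ with
$$Z_{i+1}\subseteq Z^*\subseteq\bigcup_{x\in S_{i+1}}e_x\subseteq V_{i+1}\cup Z_{i+1}.$$
Hence $Z^*\setminus V_{i+1}=Z_{i+1}$. Finally, $Z_i$ is either $Z_{i+1}$ or $Z_{i+1}\cup\{v_{i+1}\}$.

*The parent.* Let $T'=\mathrm{lex}(U_i\cup\{z\})$, and write $z=v_j$, where $j>i$. Since $z$ was rejected, $\mathrm{lex}(U_j\cup\{z\})\prec T$. As $U_j\subseteq U_i$, we get $T'\prec T$. By induction, $T'$ is recorded and receives a round.

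*Decoding.* We have $T'\cap V_i=S_i\setminus Y$ for some $Y\subseteq S_i$. If $x\in S_i$ and $z\notin e_x$, then (4) forces $x\in T'$. So $z\in e_x$ for every $x\in Y$, which gives $\omega_i(Y)\le1$.

By Lemma 7, the bag $\chi(B(z))$ contains $x$ or $e_x$ for each $x\in Y$. These pairs are disjoint, so $|Y|\le k$. Since $T'$ is a transversal, $Y$ is an erasure. The decoder therefore returns $S_i$, and step 5 computes $\mathrm{lex}(U_i)=T$. ∎

## 5 Decoding for Enumeration

### 5.1 Instances with Few Solutions

A first application of Search gives the desired dependence on $k$, at a cost that is cubic in the number of solutions.

**Lemma 13.** *Fix $\delta>0$. Given a subhypergraph $\mathcal G$ and an integer $D\ge2$, one can compute $\min\{D,|\mathrm{Tr}(\mathcal G)|\}$ distinct minimal transversals in time $O^*(2^{\delta k}D^3)$.*

We will apply it only with a small $D$. For the rest of Sections 5 and 6, fix a rational $\delta\in(0,1]$ and put
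$$D=\lceil2^{\delta k}\rceil,\qquad L=\lceil a/\delta\rceil,\qquad M=2^{ak}.$$
Then $D\ge2$ and $D^L\ge M$, and one application of Lemma 13 costs $O^*(2^{4\delta k})$.

Choose an integer constant $\ell\ge L$ so large that
$$\binom{ck}{\le\beta k}\le2^{\delta k},\qquad\text{where } c=3\ell\text{ and }\beta=3L^2/\ell.\tag{5}$$
This is possible by (1) with $\xi=\beta/c=L^2/\ell^2$. That inequality bounds the left side by $(\mathrm e\ell^2/L^2)^{\beta k}$, and $\beta\log(\mathrm e\ell^2/L^2)\to0$ as $\ell\to\infty$.

### 5.2 Cutting the TD into Regions

Let $\mathcal F$ be a subhypergraph. A *cut* is a set $C$ of at most $c$ nodes that includes the root. The vertices and hyperedges of $\mathcal F$ in the bags of $C$ form the *hub*.

For $t\in C$, let $P_t$ be the set of nodes outside $C$ whose closest ancestor in $C$ is $t$. Every element outside the hub occurs within a single set $P_t$. The *region* $Q_t$ consists of the vertices that occur only in $P_t$. The regions partition the vertices outside the hub, and a hyperedge outside the hub meets at most one region.

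Let $\Omega_C$ consist of the hub vertices and of all pairs $(e,t)$, where $e$ is a hub hyperedge and $t\in C$. Then $|\Omega_C|\le c^2k$. We pass between vertex sets and subsets of $\Omega_C$ as follows.

- The *sketch* $\Sigma_C(S)$ of a vertex set $S$ contains the hub vertices in $S$, and the pairs $(e,t)$ such that $e$ meets $S\cap Q_t$.
- The *envelope* $W(\Sigma)$ of a set $\Sigma\subseteq\Omega_C$ contains the hub vertices in $\Sigma$. It also contains every $v\in Q_t$ such that $(e,t)\in\Sigma$ for all hub hyperedges $e\ni v$.

**Definition 14** (Rich and poor nodes). Let $W$ be a transversal of $\mathcal F$, and let $t\in C$. A set $A$ is *allowed* for $t$ if it consists of at most $\beta k$ hub hyperedges, each meeting $W\cap Q_t$.

The *local hypergraph* $\mathcal F(W,t,A)$ has vertex set $W\cap Q_t$. It has a hyperedge $e\cap W\cap Q_t$ for each $e$ such that $e\cap W\subseteq Q_t$ or $e\in A$.

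The node $t$ is *rich* if $|\mathrm{Tr}(\mathcal F(W,t,A))|\ge D$ for every allowed $A$, and *poor* otherwise.

Local solutions of different regions can interfere through shared hyperedges. Requiring many local solutions for *every* allowed $A$ is what lets us combine them.

**Lemma 15.** *Let $S\in\mathrm{Tr}(\mathcal F)$, and for a cut $C$ put $W_C=W(\Sigma_C(S))$.*

1. *For every cut $C$ we have $S\subseteq W_C$. Moreover, $S\cap Q_t\in\mathrm{Tr}(\mathcal F(W_C,t,A))$ for every $t\in C$ and every allowed $A$.*
2. *There is a cut $C$ in which, with respect to $W_C$, either all nodes are poor or at least $\ell$ nodes are rich.*

**Lemma 16.** *Given a cut, a transversal $W$ and $\ell$ rich nodes, one can enumerate $M$ distinct minimal transversals of $\mathcal F$ with delay $O^*(2^{4\delta k})$.*

### 5.3 Correcting Erasures

If all nodes are poor, then $S$ lies in a product of at most $c$ short lists. This product is too large to scan, but it is easy to count in. For a family $\mathcal L$ of vertex sets, a *counting query* asks how many members have a prescribed intersection with a prefix of the vertex order.

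**Lemma 17.** *Let $\lambda$ be the reciprocal of a positive integer. There is a constant $\kappa=\kappa(\lambda)$ such that the following holds for every nonempty family $\mathcal L$. Each $S\in\mathcal L$ has nonnegative weights $\mu_S$ on its elements, of total at most $\kappa\log|\mathcal L|$. Given a set $S'$ and $b\ge0$, one can compute a list containing every $S\in\mathcal L$ with $S\supseteq S'$ and*
$$\lambda\log|\mathcal L|+\lambda|S\setminus S'|+\mu_S(S\setminus S')\le b.$$
*This takes $2^bs^{O(1)}$ steps and counting queries.*

## 6 Correctness and Analysis of the Enumeration Algorithm

Fix $\lambda\le\delta/c$ and the corresponding $\kappa$ from Lemma 17. By (2), fix $\theta\in(0,\delta]$ with $\binom{c^2k}{\le\theta k}\le2^{\delta k}$. Put $\rho=(c^2+\kappa c)/\theta$. All these constants depend only on $\delta$.

> **Algorithm** Decode$(\mathcal F,S')$
>
> Range over all cuts $C$, and all $\Sigma\subseteq\Omega_C$ obtained by adding at most $\theta k$ elements to $\Sigma_C(S')$. Whenever $W=W(\Sigma)$ is a transversal of $\mathcal F$, do the following.
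>
> 1. Apply Lemma 13 to $\mathcal F(W,t,A)$ for all $t\in C$ and all allowed $A$. This determines which nodes are rich.
> 2. If at least $\ell$ nodes are rich, overflow and report $\mathcal F$, $C$, $W$ and these nodes.
> 3. If all nodes are poor, choose for each $t$ the first allowed $A$ for which $\mathcal L_t=\mathrm{Tr}(\mathcal F(W,t,A))$ has fewer than $D$ members. Let $\mathcal L$ be the family of unions of the hub vertices of $W$ with one member of each $\mathcal L_t$. Add to the output the list that Lemma 17 gives for $\mathcal L$, $S'$ and $b=3\delta k$.

**Lemma 18.** *Decode is a $\rho$-decoder for $\mathcal H$, and it runs in time $O^*(2^{6\delta k})$.*

*Proof.* There are $O^*(2^{\delta k})$ pairs $(C,\Sigma)$. By (5), step 1 costs $O^*(2^{5\delta k})$ per pair. The regions are disjoint, so a counting query is answered by checking the hub vertices and multiplying one count from each $\mathcal L_t$. This takes time $O^*(D)$, so step 3 costs $O^*(2^{4\delta k})$.

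Now fix a prefix instance $\mathcal F$ and $S\in\mathrm{Tr}(\mathcal F)$. Let $C$ be the cut from Lemma 15(2). Charge each hub vertex of $S$ to itself, and each pair $(e,t)\in\Sigma_C(S)$ to one vertex of $e\cap S\cap Q_t$. Let $\nu(x)$ be the number of charges to $x$. Then $\nu(S)\le c^2k$. For every $Y\subseteq S$, the sketch $\Sigma_C(S)$ is obtained from $\Sigma_C(S\setminus Y)$ by adding at most $\nu(Y)$ elements.

Suppose first that $C$ has at least $\ell$ rich nodes. Take $\omega=\nu/(\theta k)$. If $\omega(Y)\le1$, then $(C,\Sigma_C(S))$ is among the pairs tried on input $S\setminus Y$, so the call overflows.

Otherwise all nodes of $C$ are poor. Let $\mathcal L$ be the family built for $(C,\Sigma_C(S))$, which does not depend on $S'$. It contains $S$ by Lemma 15(1), and $|\mathcal L|\le(D-1)^c\le2^{ck}$. Take
$$\omega=\frac{\nu+\mu_S}{\theta k},$$
whose total is at most $\rho$.

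Let $Y$ be an erasure with $\omega(Y)\le1$. Since $\nu(Y)\le\theta k$, the pair $(C,\Sigma_C(S))$ is tried unless the call overflows earlier. Moreover,
$$\lambda\log|\mathcal L|+\lambda|Y|+\mu_S(Y)\le\lambda ck+\lambda k+\theta k\le3\delta k.$$
So step 3 outputs $S$. ∎

*Proof of Theorem 1.* Choose $\delta$ with $2^{7\delta}\le1+\varepsilon$. The algorithm has two phases.

*First phase.* Run Search on $\mathcal H$, with Decode and the guard family of Lemma 10. If a call overflows, switch to the enumeration of Lemma 16. Lift its outputs to $\mathcal H$, and record those that are new. End the phase when $M$ solutions have been recorded, or when Search finishes without overflow. One of these events occurs, because Lemma 16 supplies $M$ distinct solutions.

Every round of Search belongs to a different recorded solution, and so does every output of Lemma 16. Hence there is a computable bound $\Delta=O^*(2^{7\delta k})$ such that, while exactly $j$ solutions are recorded, at most $(j+1)\Delta$ steps have elapsed.

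We print one recorded solution every $3\Delta$ steps. At time $3j\Delta$, at least $3j-1\ge2j$ solutions are recorded. So an unprinted solution is always available, and at least half of the recorded solutions are held back.

If Search finishes without overflow, it has recorded every solution by Theorem 12. We print the remaining ones and stop.

*Second phase.* Otherwise $M$ solutions are recorded, and at least $M/2$ of them are unprinted. Run the algorithm of Theorem 6. Discard its outputs that were recorded in the first phase, and print the others at once.

Let $q=s^{O(1)}$ be such that its preprocessing takes at most $Mq$ steps and its delay, including the trie lookup, is at most $q$. Whenever $8q$ steps pass without printing, print a held-back solution.

Consider a stretch that ends at the next new solution, or at termination, and contains $j$ discarded outputs. It uses at most $\lfloor(j+1)/8\rfloor\le j/4$ held-back solutions. The first stretch also contains the preprocessing, and uses at most $(M+j)/4$. There are $M$ discarded outputs in total, so $M/2$ held-back solutions suffice. Any that remain are printed at the end.

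Every solution is printed exactly once, with delay $O^*(2^{7\delta k})=O^*((1+\varepsilon)^w)$. We store at most $M$ solutions, $O^*(2^{7\delta k})$ working data, and the structure of Theorem 6. This gives the space bound. ∎

## 7 Conclusion

Given a tree decomposition, minimal hitting sets, edge covers and dominating sets can be enumerated with any exponential base greater than 1. For hitting sets, under ETH, the price is a polynomial of growing degree. The degree in our proof is large, mainly because of Lemma 17, and its true growth remains open. So does the question whether the same delay is possible in polynomial space.

# Appendix

## A Proofs from Section 2

*Proof of Lemma 5.* For item 1, every hyperedge missed by $R$ is hit by $S$. Each $x\in S$ has a private hyperedge in the restriction, so some hyperedge $e$ of $\mathcal G$ satisfies $e\cap(R\cup S)=\{x\}$. Every transversal inside $R\cup S$ therefore contains $x$.

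For item 2, the set $T\setminus R$ hits all hyperedges missed by $R$. The private hyperedges of its elements are among them. ∎

## B Proofs from Section 4

*Proof of Lemma 7.* Suppose that $e\notin\chi(B(v))$. Since $e$ shares a bag with $v$, it occurs only at proper descendants of $B(v)$. So $u$ occurs at such a descendant too. But $u\le v$, so $B(u)$ is not a proper descendant of $B(v)$. The occurrences of $u$ are connected, and hence include $B(v)$. ∎

*Proof of Lemma 10.* Let $\pi$ have total weight at most $\rho$, and call a vertex $v$ *heavy* if $\pi(v)>1$. Place the weight of each hyperedge $e$ on the node $B(e)$.

Scan $\mathcal T$ bottom-up. Select a node when the weight remaining in its subtree exceeds $1/2$, and remove that weight. At most $2\rho$ nodes are selected. After they are deleted, each component of the tree carries original weight at most $1/2$. Let $K$ be the union of the selected bags, so that $|K|\le2\rho k$.

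*Heavy vertices outside $K$.* Such a vertex $v$ occurs within one component. Every hyperedge outside $K$ that contains $v$ occurs within the same component. Hence the hyperedges in $K$ that contain $v$ weigh more than $1/2$.

If such vertices exist, draw $h=\lfloor2\rho\ln s\rfloor+1$ hyperedges of $K$ independently, with probability proportional to $\pi$. The expected number of these vertices left uncovered is at most $s\exp(-h/(2\rho))<1$. So some $h$ hyperedges of $K$, all of positive weight, cover them.

*Heavy vertices in $K$.* Let $\theta$ be given by (2) for the constants $2\rho$ and $\delta$. Choose a constant $r$ with $2\rho\exp(-r/\rho)\le\theta$. If $K$ contains heavy vertices, draw $r$ hyperedges of $\mathcal G$ independently, with probability proportional to $\pi$. In expectation at most $\theta k$ heavy vertices of $K$ remain uncovered. Fix an outcome with at most that many.

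Let $Z$ be the union of all drawn hyperedges and the uncovered heavy vertices. It satisfies Definition 8. It is specified by at most $2\rho$ nodes, at most $r$ arbitrary hyperedges, and at most $\theta k+h$ elements of $K$. We list all sets with such a specification. Since $h=O(\log s)$, inequality (2) bounds their number by $O^*(2^{\delta k})$. ∎

## C Details and Proofs from Section 5

### C.1 Instances with Few Solutions

*Proof of Lemma 13.* We first treat a special case. Suppose that we are given a set $K$ of at most $k$ vertices and hyperedges such that $v\in e$ implies $v\in K$ or $e\in K$. This property passes to prefix instances.

Let $\theta\in(0,1]$ be a small constant. On input $(\mathcal F,S')$, our decoder tries every set $R$ obtained by adding to $S'$ at most $\theta k$ vertices of $K\cap V(\mathcal F)$. It proceeds only if $R$ misses at most $\theta k$ hyperedges of $\mathcal F$.

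In that case $\mathcal F[R;V(\mathcal F)\setminus R]$ has a TD with bags of size at most $\theta k+1$, each holding all hyperedges and at most one vertex. The decoder enumerates its minimal transversals $X$ by Theorem 6, and outputs the sets $R\cup X$. If it finds $D$ of them, it overflows. Lifting twice then gives $D$ minimal transversals of $\mathcal G$, and we are done. For small enough $\theta$, one call takes time
$$O^*\Big(\tbinom{k}{\le\theta k}\,2^{a\theta k}D\Big)=O^*(2^{\delta k/2}D).$$

We check that this is a $(1/\theta)$-decoder. Given $S\in\mathrm{Tr}(\mathcal F)$, put weight $1/(\theta k)$ on each vertex of $S\cap K$. For each hyperedge $e$ of $\mathcal F$ in $K$, add the same weight to one vertex of $e\cap S$. The total is at most $1/\theta$.

Let $Y\subseteq S$ have weight at most 1. Then $|Y\cap K|\le\theta k$, so the decoder tries $R=(S\setminus Y)\cup(Y\cap K)$. This set contains $S\cap K$, and thus hits every hyperedge outside $K$. Each hyperedge of $K$ missed by $R$ has placed its weight on $Y$, so there are at most $\theta k$ of them. By Lemma 5(2), the decoder outputs $S$ or overflows.

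Run Search with this decoder and a $(1/\theta)$-guard family of size $O^*(2^{\delta k/2})$, stopping when $D$ solutions are recorded. By Theorem 12, this settles the special case in time $O^*(2^{\delta k}D^2)$.

For general $\mathcal G$, let $\mathcal G_j=\mathcal G_{j,\emptyset}$, which consists of the hyperedges contained in $V_j$. We compute $\mathrm{Tr}(\mathcal G_j)$ for $j=0,\dots,n$, starting with $\mathrm{Tr}(\mathcal G_0)=\{\emptyset\}$.

Every $T\in\mathrm{Tr}(\mathcal G_j)$ contains some $R\in\mathrm{Tr}(\mathcal G_{j-1})$. By Lemma 5(2), $T\setminus R$ is a minimal transversal of $\mathcal G_j[R;V_j\setminus R]$. All hyperedges of this restriction have last vertex $v_j$. By Lemma 7, the special case applies to it with $K=\chi(B(v_j))$.

We solve the special case for each $R$, and keep the resulting unions that are minimal transversals of $\mathcal G_j$. If a call returns $D$ sets, or if $\mathrm{Tr}(\mathcal G_j)$ has at least $D$ members, we lift $D$ of them to $\mathcal G$ and stop. Otherwise we reach $\mathcal G_n=\mathcal G$. There are at most $nD$ calls. ∎

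### C.2 Rich and Poor Regions

*Proof of Lemma 15.* Write $W=W_C$. The definitions give three facts: $S\subseteq W$; the two sets have the same hub vertices; and a hub hyperedge meets $W\cap Q_t$ exactly when it meets $S\cap Q_t$. We claim that every hyperedge $e$ satisfies
$$e\cap W\subseteq Q_t\iff e\cap S\subseteq Q_t.\tag{6}$$
For hub hyperedges this follows from the three facts. Suppose that $e$ is outside the hub and $e\cap S\subseteq Q_t$. Then $e$ meets $Q_t$, and hence no other region. It also contains no hub vertex of $W$. So $e\cap W\subseteq Q_t$. The converse follows from $S\subseteq W$.

By (6) and the third fact, $S\cap Q_t$ hits every hyperedge of $\mathcal F(W,t,A)$. Again by (6), the private hyperedges of its elements appear in this local hypergraph. This proves item 1.

For item 2, we first show that whether $t$ is rich depends only on $S$ and $P_t$. The set $P_t$ determines $Q_t$. A hyperedge meeting $Q_t$ is in the hub exactly when it also occurs outside $P_t$. Thus $S$ and $P_t$ determine $W\cap Q_t$ and the allowed sets. By (6), they determine the local hypergraphs.

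Start with $C_0=\emptyset$ and visit the nodes in postorder. Add $t$ to $C_0$ if it is rich in the cut formed by $C_0$, $t$ and the root. Nodes visited later are not descendants of $t$, so adding them does not change $P_t$. If $C_0$ reaches size $\ell$, stop. Together with the root, it is a cut with $\ell$ rich nodes.

Otherwise let $C$ consist of $C_0$, the children of its nodes, and the root. Then $|C|\le3\ell=c$. We check that every $t\in C$ is poor.

- If $t\in C_0$, then $P_t=\emptyset$. Its local hypergraph has only the minimal transversal $\emptyset$, and $D\ge2$.
- If $t\notin C_0$, then every node of $C\setminus C_0$ strictly below $t$ has its parent in $C_0$, also strictly below $t$. So $P_t$ is the same as when $t$ was visited and found to be poor. ∎

*Proof of Lemma 16.* Choose $L$ of the $\ell$ rich nodes uniformly at random. Call a hyperedge $e$ *shared* if $e\cap W$ lies in the union of the chosen regions and meets at least two of them.

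A shared hyperedge belongs to the hub. For a given hyperedge to be shared, two particular nodes must be chosen. The expected number of shared hyperedges is therefore at most
$$ck\cdot\frac{L(L-1)}{\ell(\ell-1)}\le\frac{3L^2}{\ell}\,k=\beta k.$$
By trying the constantly many choices, we find nodes $t_1,\dots,t_L$ with at most $\beta k$ shared hyperedges. Assign each shared hyperedge $e$ to the largest $j$ for which it meets $W\cap Q_{t_j}$.

We choose sets $X_1,\dots,X_L$ in turn. Let $A_j$ consist of the shared hyperedges assigned to $j$ that are missed by $X_1\cup\dots\cup X_{j-1}$. This set is allowed for $t_j$. Since $t_j$ is rich, Lemma 13 yields $D$ minimal transversals of $\mathcal F(W,t_j,A_j)$, and we let $X_j$ range over them. A depth-first traversal produces $D^L\ge M$ distinct unions $X=X_1\cup\dots\cup X_L$, with delay $O^*(2^{4\delta k})$.

Put $R=W\setminus\bigcup_jQ_{t_j}$. We show that each $X$ is a minimal transversal of $\mathcal F[R;W\setminus R]$.

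Let $e$ be disjoint from $R$. If $e\cap W$ lies in one region $Q_{t_j}$, then $X_j$ hits $e$. Otherwise $e$ is shared and assigned to some $j$, so it is hit by an earlier set or by $X_j$. Hence $X$ is a transversal of the restriction.

Now let $x\in X_j$, and let $e$ give its private hyperedge in $\mathcal F(W,t_j,A_j)$. If $e\cap W\subseteq Q_{t_j}$, then neither $R$ nor any other $X_{j'}$ meets $e$. If $e\in A_j$, then $R$ misses $e$ because $e$ is shared. The earlier sets miss it by the definition of $A_j$, and the later sets miss it because $e$ was assigned to $j$. In both cases $e\cap(R\cup X)=\{x\}$.

Lifting the sets $X$ completes the proof. ∎

### C.3 Correcting Erasures

*Proof of Lemma 17.* Fix $S\in\mathcal L$. Among the members of $\mathcal L$ that agree with $S$ before a vertex $v$, let $p_v$ be the fraction containing $v$. These fractions telescope:
$$\prod_{v\in S}p_v\prod_{v\notin S}(1-p_v)=\frac1{|\mathcal L|}.\tag{7}$$

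Put $g(p)=1-(1-p)^\lambda$. This function increases from 0 to 1, and $g(p)\ge\lambda p$. Define
$$\mu_S(x)=\max\{0,\ \log(1/g(p_x))-\lambda\}.$$
Let $p_0\in(0,1)$ satisfy $g(p_0)=2^{-\lambda}$. If $p_x\ge p_0$, then $\mu_S(x)=0$. Otherwise
$$\mu_S(x)\le\log\frac1{\lambda p_x}\le\kappa\log\frac1{p_x},\qquad\text{where }\kappa=1+\frac{\log(1/\lambda)}{\log(1/p_0)}.$$
By (7), the total weight is at most $\kappa\log|\mathcal L|$.

Given $S'$, consider a random process that builds a set by scanning the vertices in order. It fails if no member of $\mathcal L$ agrees with its decisions so far. Otherwise, at a vertex $v$, let $p$ be the fraction of agreeing members that contain $v$. The process takes $v$ with probability 1 if $v\in S'$, and with probability $g(p)$ otherwise.

Let $S\supseteq S'$ satisfy the inequality of the lemma, and put $Y=S\setminus S'$. By (7), the process produces $S$ with probability
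$$\prod_{v\notin S}(1-p_v)^\lambda\prod_{x\in Y}g(p_x)\ \ge\ |\mathcal L|^{-\lambda}\,2^{-\lambda|Y|-\mu_S(Y)}\ \ge\ 2^{-b}.$$

We explore the decision tree of the process deterministically. Every nonzero transition probability is at least $\lambda2^{-s}$. So polynomial precision gives an upper estimate of the probability of each prefix that is within a factor 2 of its true value. We keep a prefix when its estimate is at least $2^{-b}$.

All prefixes of $S$ survive. At most $2^{b+1}$ prefixes survive on each level, because their probabilities sum to at most 1. Each needs two counting queries. ∎

## D Proof of Theorem 4

Convert the TD into a path decomposition with bags of size at most $p=O(w\log s)$. To do so, remove a centroid node, recurse on the components, concatenate the results, and add the removed bag everywhere. Root the path at one end, and apply Section 4 with $p$ in place of $k$.

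Put $d=\lceil\sqrt{p\log s}\,\rceil$ and $\rho=\max\{1,p/d\}$. Our decoder returns all sets obtained by adding at most $d$ vertices to its input. It never overflows.

Let $S\in\mathrm{Tr}(\mathcal H_{i,Z})$. Call $x\in S$ *exposed* if no hyperedge $e\subseteq V_i$ of $\mathcal H$ satisfies $e\cap S=\{x\}$. Every erasure consists of exposed vertices.

An exposed $x$ has a hyperedge $e_x\not\subseteq V_i$ with $e_x\cap S=\{x\}$. The occurrences of $x$ and $e_x$ together form a subpath. This subpath contains $B(x)$ and an occurrence of a vertex after $v_i$, so it contains $B(v_{i+1})$. The pairs $\{x,e_x\}$ are disjoint, and hence at most $p$ vertices are exposed. Giving each of them weight $1/d$ shows that we have a $\rho$-decoder.

The unions of at most $h=\lfloor\rho\ln s\rfloor+1$ hyperedges form a $\rho$-guard family. Indeed, $h$ hyperedges drawn in proportion to $\pi$ miss a given vertex with $\pi(v)>1$ with probability less than $1/s$.

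By Theorem 12, Search finds all solutions, and each round takes time
$$s^{O(d+h)}=2^{O(\sqrt w\log^2s)}.$$
We print each solution when it leaves the queue. ∎

## E Lower Bound

We use the padding by polynomial evaluations of Kobayashi, Kurita and Wasa [18]. In the version presented in [22], the field grows with the formula. Here the field has constant size and clauses share evaluation points, which makes the number of vertices linear.

*Proof of Theorem 3.* Suppose that such a constant $c\ge1$ exists. For every integer $t\ge3$, we will decide 3-SAT with $m$ clauses in time $2^{(3c+2)m/t}m^{O(1)}$. By the Sparsification Lemma [15], ETH excludes time $O(2^{\gamma m})$ for some $\gamma>0$. This gives a contradiction for large $t$.

*Construction.* Let $q=2^r$ be a sufficiently large constant depending on $t$, and assume $m\ge q$. Split the variables into $g=\lceil3m/(rt)\rceil\le m$ blocks of $rt$ variables, adding dummy variables if needed. Identify the assignments of a block with the polynomials over $\mathbb F_q$ of degree less than $t$.

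The vertices are the pairs $(i,p)$, where $i$ is a block and $p$ is such a polynomial. There are at most $mq^t$ of them.

Give each clause $j$ a point $\alpha_j\in\mathbb F_q$, using each point at most $\lceil m/q\rceil$ times. Let $E_j$ be the set of vertices whose partial assignment makes a literal of clause $j$ true. For every $j$ and every $y\in\mathbb F_q^g$, create the hyperedge
$$E_{j,y}=E_j\cup\{(i,p):p(\alpha_j)\ne y_i\}.$$

The bags consisting of all vertices and one hyperedge form a path decomposition of width $w\le mq^t$. Since $q^g\le q\,2^{3m/t}$, the instance has size $s\le2^{3m/t}m^{O(1)}$ and can be built within such a time bound.

*Transversals.* Fix $j$. A set $X$ hits all hyperedges $E_{j,y}$ exactly when one of the following holds:

- $X$ meets $E_j$;
- $X$ contains two vertices of one block whose polynomials differ at $\alpha_j$.

Each condition is clearly sufficient. If both fail, let $y_i$ be the common value at $\alpha_j$ of the vertices of $X$ in block $i$, or any value if there are none. Then $X$ misses $E_{j,y}$.

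Call $X$ *consistent* if it has at most one vertex in each block. By the above, the formula is satisfiable exactly when a consistent transversal exists. Subsets of consistent sets are consistent, so this holds exactly when a consistent minimal transversal exists.

Let $X$ be an inconsistent minimal transversal, and take two of its vertices from one block. Their polynomials agree on at most $t-1$ points. So these two vertices handle all but at most $(t-1)\lceil m/q\rceil$ clauses. Each remaining clause is handled by at most two vertices of $X$. By minimality,
$$|X|\le2t\lceil m/q\rceil\le4tm/q.$$
By (1) with $\xi=q^{-t-1}$, the number of inconsistent minimal transversals is at most
$$\exp(m/q)\cdot q^{4t(t+1)m/q}\le2^{m/t},$$
where the last inequality holds once $q$ is large enough.

*Deciding satisfiability.* Choose $\varepsilon>0$ with $(1+\varepsilon)^{q^t}\le2^{1/t}$. Run the assumed algorithm until it prints a consistent set or terminates. This decides satisfiability after at most $2^{m/t}+1$ delays, each of length $O(2^{m/t}s^c)$. The total time is $2^{(3c+2)m/t}m^{O(1)}$, as required. ∎
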